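\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\logdet}{logdet}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ws}{W^{\#}}
\newcommand{\Hs}{H^{\#}}
\newcommand{\Vs}{V^{\#}}

\title{\LARGE\bf Rank-Deficient Minimum-Volume NMF Identifies\\ Nearly Quadratically Many Incoherent Sources\\ from Scattered Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
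Minimum-volume nonnegative matrix factorization (min-vol NMF) selects a factorization $V\approx WH$ using the criterion $\logdet(W^TW+\delta I)$, under sum-to-one constraints on the columns of $W$. Its identifiability theory requires the sources to be linearly independent. In this paper, we show that the same criterion can identify far more sources than the rank of the data. Let the data have rank $d+1$ and be generated by $r$ sources, and assume that the average of any $s$ sources lies in the cone of the data. For $s\geq2$, no source needs to be observed alone. Under an incoherence condition on the sources, for any factorization rank $K\geq r$ and all sufficiently small $\delta>0$, every global minimizer of the noiseless model contains the sources exactly. For positive data, the recovery is stable under small noise for every $\beta$-divergence. For random sources, with $r$ at least a constant multiple of $d$, the condition holds with high probability when $rs\log^{10}r\leq cd^2$. This is optimal up to the logarithmic factor: when nonnegativity of $W$ is dropped, or when the sources have low contrast, recovery can fail once $rs>4d^2$, and fails for any sources in convex position once $r$ exceeds a constant multiple of $d^2\log d$.
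\end{abstract}
\textbf{Keywords}: nonnegative matrix factorization (NMF), minimum-volume NMF, $\beta$-divergences, identifiability, rank deficiency, overcomplete dictionaries

\section{Introduction}

Given a matrix $V\in\R_+^{F\times N}$ and an integer $K$, nonnegative matrix factorization (NMF) looks for $W\in\R_+^{F\times K}$ and $H\in\R_+^{K\times N}$ whose product is close to $V$~\cite{LS99}. In source separation, the columns of $W$ are the signatures of the sources and $H$ contains their activations. Since the product $WH$ rarely determines its factors, a selection criterion is needed. In this paper, we study min-vol $\beta$-NMF,
\begin{equation}\label{eq:pen}
\min_{W\in\R_+^{F\times K},\,H\in\R_+^{K\times N}} D_\beta(V|WH)+\lambda\logdet(W^TW+\delta I)\quad\text{such that}\quad W^Te=e .
\end{equation}
Here $e$ is the all-one vector, $\lambda,\delta>0$, and $D_\beta$ is the sum over all entries of the $\beta$-divergence $d_\beta(x|y)=\int_x^y(u-x)u^{\beta-2}du$; see~\cite{FI11}. This model was proposed by Leplat, Gillis and Ang~\cite{LGA20}. Leplat, Gillis and Idier~\cite{LGI21} designed, for $\beta=1$, monotone multiplicative updates that satisfy its constraints at every step. Its noiseless version is
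\begin{equation}\label{eq:exact}
\min_{W\in\R_+^{F\times K},\,H\in\R_+^{K\times N}}\logdet(W^TW+\delta I)\quad\text{such that}\quad V=WH\ \text{ and }\ W^Te=e .
\end{equation}

The motivation given in~\cite{LGI21} for this model is identifiability. If $V=\Ws\Hs$, where $\Ws$ has $r$ columns and $\Hs$ satisfies the sufficiently scattered condition (SSC), then~\eqref{eq:exact} recovers $\Ws$ when $\delta=0$ and $K=r=\rank(V)$~\cite[Theorem~1]{LGA20}. Similar results hold for other normalizations~\cite{FMHS15,Lin15,FHS18}, and Barbarino, Gillis and Saha~\cite{BGS25} proved robustness to noise under an expanded SSC. All of them require $\Ws$ to have full column rank. However, the parameter $\delta$ is there precisely to handle rank-deficient matrices, and Leplat, Ang and Gillis~\cite{LAG19} gave numerical evidence that the criterion can recover linearly dependent sources. Such sources arise whenever there are more sources than features. To the best of our knowledge, no identifiability theorem is available for~\eqref{eq:pen} or~\eqref{eq:exact} in that case. There are two obstacles:
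\begin{itemize}
\item The known proofs write a competing factorization as $(\Ws Q^{-1},Q\Hs)$ and bound $|\det Q|$. When $\Ws$ is rank deficient, competing factorizations need not have this form.
\item The criterion no longer measures the volume of the convex hull of the columns of $W$. A larger polytope with fewer vertices can have a smaller value, so recovery can fail even when every source is a column of $V$.
\end{itemize}

Dependent sources can be identified by other means. They are the vertices of the normalized data when each one is observed alone, which is the separable case~\cite{AGKM12}. Abdolali and Gillis~\cite{AG21} recover them from the facets of their convex hull, when every facet contains enough data points. The closest work using a determinant is that of Sun and Huang~\cite{SH25} on overcomplete dictionary learning. Their criterion adds to the log-determinant a weighted $\ell_1$ penalty on signed coefficients, and their scattering condition is relative to a hypercube, so their result does not apply to~\eqref{eq:exact}.

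\paragraph{Outline and contribution}
Let $\rank(\Ws)=d+1$. We say that $\Hs$ is \emph{$s$-scattered} if the cone generated by its columns contains every binary vector with exactly $s$ ones. For $s=1$, this is separability. The expanded SSC with parameter $p$, which requires this cone to contain $\{x\geq0\mid e^Tx\geq p\|x\|_2\}$~\cite{BGS25}, implies it for $s\geq p^2$. We show that, for random sources and up to logarithmic factors, the largest range in which $s$-scatteredness guarantees recovery is
\[
rs\ \lesssim\ d^2 .
\]

The main tool, presented in Section~\ref{sec:frame}, is a determinant inequality for all polytopes that contain the $s$-wise averages of an incoherent family (Theorem~\ref{th:geo}). Its proof has three steps:
\begin{itemize}
\item First, we whiten the competing polytope, and attach to each source a test vector and a level that the polytope does not exceed in that direction. We bound the sum of the levels (Proposition~\ref{prop:levels}).
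\item Second, we show that the sources respect these levels on average, although they need not belong to the polytope (Proposition~\ref{prop:test}). This is done with a random linear inequality that is valid for the polytope and nearly tight for many sources at once.
\item Finally, we convert the resulting trace bound into a determinant bound.
\end{itemize}
We then derive three results on NMF:
\begin{enumerate}
\item For incoherent sources and $s$-scattered activations satisfying~\eqref{eq:cond} below, any $K\geq r$ and small $\delta$, model~\eqref{eq:exact} recovers $\Ws$ and the sparse columns of $\Hs$ exactly. For positive data with small noise of size $\nu$, model~\eqref{eq:pen} with $\lambda=\nu$ recovers them with error $O(\nu)$ (Section~\ref{sec:ident}).
\item Random sub-Gaussian sources satisfy the condition with high probability when $r\geq Cd$ and $rs\log^{10}r\leq cd^2$ (Section~\ref{sec:random}).
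\item If the constraint $W\geq0$ is dropped, or if the sources have low contrast, recovery can fail for $rs>4d^2$, and no more than $O(d^2\log d)$ sources in convex position can be recovered (Section~\ref{sec:limit}).
\end{enumerate}
All results concern global minimizers. The constants are not optimized, and the sufficient condition is only met for large $d$.

\section{General framework to bound the determinant of an enclosing polytope}\label{sec:frame}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. The submatrix of $B$ formed by the columns in a set $\mathcal I$ is $B_{\mathcal I}$, and $e_k$ is the $k$th unit vector. For $A\in\R^{d\times K}$ with columns $a_j$ and mean column $\bar a$, let
\[
\Sigma(A)=\sum_{j=1}^K(a_j-\bar a)(a_j-\bar a)^T .
\]
We will see in Section~\ref{sec:ident} that~\eqref{eq:exact} reduces to minimizing $\det\Sigma(A)$ as $\delta\to0$. Throughout, $r>d\geq2$ and $\kappa=r/d$.

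\begin{definition}
A matrix $B=[b_1,\dots,b_r]\in\R^{d\times r}$ is \emph{normalized} if $Be=0$ and $BB^T=\kappa I$. For $\mu\geq d^{-1/2}$, a normalized matrix is \emph{$\mu$-incoherent} if
\begin{equation}\label{eq:rip}
\|B_{\mathcal I}^TB_{\mathcal I}-I\|\leq\mu\sqrt{|\mathcal I|}\qquad\text{whenever }|\mathcal I|\leq\mu^{-2}.
\end{equation}
A matrix $A\in\R^{d\times K}$ \emph{$s$-covers} $B$ if $\frac1s\sum_{i\in\mathcal I}b_i\in\conv(A)$ whenever $|\mathcal I|=s$.
\end{definition}

Condition~\eqref{eq:rip} is a restricted isometry property. If $A$ $s$-covers $B$, then $\conv(A)$ also contains the averages of more than $s$ columns of $B$.

\begin{theorem}\label{th:geo}
There is an absolute constant $c_0>0$ with the following property. Let $B$ be $\mu$-incoherent, and let the integer $s\geq1$ satisfy
\begin{equation}\label{eq:cond}
\mu^2\,\frac rd\,s\,\log^9r\leq c_0 .
\end{equation}
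Let $A\in\R^{d\times K}$ $s$-cover $B$, where $K$ is arbitrary. Then:
\begin{enumerate}[(i)]
\item $\det\Sigma(A)\geq\det\Sigma(B)$, with equality if and only if $A=[B,0]$ up to a permutation of the columns.
\item If $K=r$ and $A$ is close enough to $B$, then $\logdet\Sigma(A)-\logdet\Sigma(B)\geq r^{-5}\|A-B\|_F$.
\end{enumerate}
\end{theorem}

The rest of this section proves Theorem~\ref{th:geo}.

\paragraph{Parameters}
In this section, $O(\cdot)$ hides absolute constants. We fix $\alpha>0$ small compared with these constants, and set
\[
L=\log r,\qquad \eta^2=\frac{\alpha}{L},\qquad \varepsilon=\frac{\alpha^2}{L},\qquad \tau=\frac{\alpha^3}{L^2},\qquad q=1200\,sL,\qquad \omega=\mu^2\kappa q .
\]
We then take $c_0$ small compared with $\alpha$. By~\eqref{eq:cond} and $\mu^2\geq1/d$,
\begin{equation}\label{eq:omega}
\kappa q/d\leq\omega\leq\alpha\tau^4 .
\end{equation}
Moreover $r>d\geq s/c_0$, so $s<r$ and $r$ is as large as we need. By~\eqref{eq:rip}, $|\|b_i\|^2-1|\leq\varepsilon$ and $|b_i^Tb_k|\leq\varepsilon$ for $i\neq k$.

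\paragraph{Whitening}
The $s$-wise averages of the $b_i$ affinely span $\R^d$, so $\Sigma(A)\succ0$. Define
\[
T=\sqrt\kappa\,\Sigma(A)^{-1/2},\qquad p_j=T(a_j-\bar a),\qquad c_i=T(b_i-\bar a).
\]
The average of any $s$ or more of the $c_i$ lies in $\conv(p_1,\dots,p_K)$, and
\begin{equation}\label{eq:white}
\sum_jp_jp_j^T=\kappa I,\qquad\|p_j\|^2\leq\kappa,\qquad\sum_j\|p_j\|^2=\sum_i\|b_i\|^2=r .
\end{equation}
Also, $\logdet\Sigma(A)-\logdet\Sigma(B)=-2\logdet T$. Below, $i$ and $k$ index the columns of $B$, and $j$ indexes those of $A$.

\subsection{Test vectors and their levels}

Let $m_{ji}=p_j^Tb_i$. We say that $i$ \emph{touches} $j$ if $|m_{ji}|\geq1/20$, and we denote by $\mathcal T_j$ the set of indices touching $j$. An index $i$ is
\begin{itemize}
\item \emph{simple} if it touches exactly one index, denoted $j(i)$, and $|m_{j(i)i}-1|\leq1/20$;
\item \emph{matched} if it is simple and $\|p_{j(i)}-b_i\|\leq\eta$.
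\end{itemize}
If $i$ is matched, then $|m_{j(i)k}|\leq\varepsilon+2\eta<1/20$ for $k\neq i$, so $\mathcal T_{j(i)}=\{i\}$.

For each $j$, we group the simple indices with $j(i)=j$ into disjoint pairs $\{i,i'\}$, leaving at most one of them unpaired. A pair consists of two sources that a single point $p_j$ tries to replace. Matched indices are unpaired. Let
\[
P=\sum_{\text{pairs }\{i,i'\}}\|b_i-b_{i'}\|^2,\qquad
z_i=\begin{cases}2b_i-b_{i'}&\text{if $i$ is paired with $i'$,}\\ b_i&\text{if $i$ is unpaired.}\end{cases}
\]
With $h(z)=\max\big\{\tfrac14,\ \max_jp_j^Tz,\ \tfrac12\max_j(-p_j^Tz)\big\}$, the level of $i$ is
\[
t_i=\begin{cases}m_{j(i)i}&\text{if $i$ is matched,}\\(1+\varepsilon)\,h(z_i)&\text{otherwise.}\end{cases}
\]
Note that $1/4\leq t_i=O(\sqrt\kappa)$.

\begin{proposition}\label{prop:levels}
If $n_0$ is the number of unmatched indices, then
\[
\sum_it_i\ \leq\ r+\frac P2-\varepsilon n_0-\frac12\sum_{j:\,\mathcal T_j=\emptyset}\|p_j\|^2 .
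\]
\end{proposition}

\begin{proof}
A subset $\mathcal I\subseteq\mathcal T_j$ with $|\mathcal I|\leq\mu^{-2}$ satisfies $|\mathcal I|/400\leq\|B_{\mathcal I}^Tp_j\|^2\leq2\kappa$. Since $800\kappa<\lfloor\mu^{-2}\rfloor$, it follows that $|\mathcal T_j|\leq800\kappa$. Hence, by~\eqref{eq:rip} and~\eqref{eq:omega},
\[
\sum_{i\in\mathcal T_j}m_{ji}^2\leq(1+\varepsilon)\|p_j\|^2 .
\]
When $\mathcal T_j\neq\emptyset$, split $\|p_j\|^2$ among the indices $i\in\mathcal T_j$ in proportion to $m_{ji}^2$. The total $n_i$ received by $i$ satisfies $n_i\geq(1-\varepsilon)M_i$, where $M_i=\sum_{j:\,i\in\mathcal T_j}m_{ji}^2$. Let $P_i=\|b_i-b_{i'}\|^2/4$ if $i$ is paired and $P_i=0$ otherwise, and set
\[
u_i=\tfrac12n_i+\tfrac12\|b_i\|^2+P_i-t_i .
\]
By~\eqref{eq:white}, the claim is equivalent to $\sum_iu_i\geq\varepsilon n_0$. There are four cases.

\emph{Case 1: $i$ is matched.} Then $n_i=\|p_{j(i)}\|^2$ and $u_i=\frac12\|p_{j(i)}-b_i\|^2\geq0$.

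\emph{Case 2: $i$ is not simple.} Write $h=h(b_i)$. We first check that $\frac12(1+M_i)-h\geq1/800$. This is clear if $h=1/4$. Otherwise $h$ is attained at some $j$ touched by $i$, so $M_i\geq h^2$, and
\[
\tfrac12(1+M_i)-h=\tfrac12(1-h)^2+\tfrac12(M_i-h^2).
\]
If $m_{ji}<0$, then $M_i-h^2\geq3h^2\geq3/16$. If $m_{ji}>0$, then either $i$ touches a second index or $|h-1|>1/20$, and one of the two terms is at least $1/800$. Next, for $M_i\geq15$ we have $h\leq\sqrt{M_i}\leq(1+M_i)/4$. In all cases, therefore, $\frac12(1+M_i)-h\geq(1+M_i)/12800$. Since $u_i\geq\frac12(1+M_i)-h-O(\varepsilon)(1+M_i)$, we obtain
\begin{equation}\label{eq:surplus}
u_i\geq(1+M_i)/20000 .
\end{equation}

\emph{Case 3: $i$ is paired.} Then $p_{j(i)}^Tz_i\in[17/20,23/20]$, and $|p_j^Tz_i|\leq3/20$ for $j\neq j(i)$. Hence $h(z_i)\leq23/20$. Moreover $\frac12(1+M_i)\geq m_{j(i)i}\geq19/20$ and $P_i\geq\frac12-O(\varepsilon)$. Thus $u_i\geq3/10-O(\varepsilon)$. As $M_i\leq2$, inequality~\eqref{eq:surplus} holds again.

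\emph{Case 4: $i$ is simple, unpaired and unmatched.} With $m=m_{j(i)i}$, we have $t_i=(1+\varepsilon)m$. If $\mathcal T_{j(i)}=\{i\}$, then
\[
u_i=\tfrac12\|p_{j(i)}-b_i\|^2-\varepsilon m\geq\eta^2/2-2\varepsilon\geq\varepsilon .
\]
Otherwise $u_i\geq\frac12(1-m)^2-O(\varepsilon)\geq-O(\varepsilon)$, and we choose another index $k\in\mathcal T_{j(i)}$. It belongs to Case 2 or Case 3, because $i$ is the only unpaired simple index of $\mathcal T_{j(i)}$. We transfer an amount $O(\varepsilon)$ from $u_k$ to $u_i$ so that $u_i\geq\varepsilon$.

Distinct indices in Case 4 have distinct $j(i)$, and $k$ touches at most $400M_k$ indices. Hence $u_k$ loses $O(\varepsilon M_k)$ in total, and remains at least $\varepsilon$ by~\eqref{eq:surplus}. After the transfers, every unmatched index has $u_i\geq\varepsilon$.
\end{proof}

\subsection{Dealing with mixed data via a random valid inequality}

Let $x_i=c_i^Tz_i-t_i$. For $s=1$, every $c_i$ belongs to the polytope, so $x_i\leq0$. For $s\geq2$, some $x_i$ may be positive, and we now prove that their sum is not. Define
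\[
y_i=\frac{z_i}{t_i},\qquad
g_i=\begin{cases}p_{j(i)}&\text{if $i$ is matched,}\\ t_i\,b_i/(b_i^Tz_i)&\text{otherwise,}\end{cases}
\]
so that $g_i^Ty_i=1$. We can then decompose
\begin{equation}\label{eq:dec}
c_i=\Big(1+\frac{x_i}{t_i}\Big)g_i+v_i,\qquad\text{where }v_i^Ty_i=0 .
\end{equation}
Let $Z$, $Y$, $G$ and $E$ be the matrices with columns $z_i$, $y_i$, $g_i$ and $v_i$, respectively.

\begin{proposition}\label{prop:test}
With $\Delta=\sum_i(|x_i|+\|v_i\|)$, we have $\sum_ix_i\leq-r^{-3}\Delta$.
\end{proposition}

The proof interpolates random values on a random set of indices, as is done for dual certificates in sparse recovery~\cite{Tr08}. It also uses the decoupling argument of Bourgain and Tzafriri~\cite{BT87}, and a correlation argument from the analysis of contention resolution schemes~\cite{CVZ14}.

\begin{proof}
We have $Z=BJ$, where $J$ is, up to a permutation, block diagonal with blocks $1$ and $\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$. Since $\|J\|\leq3$,
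\begin{equation}\label{eq:Z}
ZZ^T\preceq9\kappa I,\qquad\text{and}\qquad\|Z_{\mathcal I}\|^2\leq18\ \text{ whenever }|\mathcal I|\leq\mu^{-2}/2 .
\end{equation}
Let $\theta=q/r$. Set $\pi_i=2\theta t_i$ if $x_i>0$, and $\pi_i=\theta t_i$ otherwise. Then $\pi_i=O(\omega)<1$. Proposition~\ref{prop:levels} and $P\leq2r$ give $\sum_it_i\leq2r$, so $\bar m=\sum_i\pi_i$ lies in $[q/4,4q]$. Finally,
\begin{equation}\label{eq:bessel}
\sum_i\pi_iy_iy_i^T\preceq8\theta ZZ^T\preceq72\,\frac qd\,I .
\end{equation}

\emph{Step 1: a random set without conflicts.}
We say that $i$ \emph{loads} $j$ if $|p_j^Ty_i|\geq\tau$, and that two distinct indices \emph{conflict} if they load a common $j$. A matched or paired index $i$ loads $j(i)$. In particular, the two members of a pair conflict.

Since $\sum_j(p_j^Ty_i)^2=\kappa\|y_i\|^2=O(\kappa)$, each $i$ loads $O(\kappa/\tau^2)$ indices. Conversely, let $\mathcal I$ be a set of at most $\mu^{-2}/2$ indices loading a given $j$. By~\eqref{eq:Z}, $\tau^2\sum_{i\in\mathcal I}t_i^2\leq18\kappa$, so $|\mathcal I|\leq288\kappa/\tau^2<\lfloor\mu^{-2}/2\rfloor$. We can therefore take for $\mathcal I$ the set of all indices loading $j$, and $t_i\leq4t_i^2$ gives $\sum_{i\in\mathcal I}\pi_i=O(\theta\kappa/\tau^2)$. Since $\theta\kappa^2=\kappa q/d$, \eqref{eq:omega} shows that, for every $i$,
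\begin{equation}\label{eq:conflict}
\sum_{k\text{ in conflict with }i}\pi_k=O(\theta\kappa^2/\tau^4)=O(\alpha)\leq\frac1{10}.
\end{equation}

Let $S_0$ contain each $i$ independently with probability $\pi_i$. Call $i$ \emph{free} if it conflicts with no $k\in S_0$ such that $k<i$, and let $S$ be the set of free elements of $S_0$. Each $j$ is loaded by at most one element of $S$, the set $S$ contains no pair, and $\Pb(i\in S\mid i\in S_0)\geq0.9$.

Independently of $S_0$, let $\sigma_1,\dots,\sigma_r$ be independent variables equal to $1$ with probability $1/3$ and to $-1/2$ otherwise. They have mean zero. Let $S_+=\{i\in S\mid\sigma_i=1\}$.

\emph{Step 2: typical properties.}
Let $f_i=g_i-b_i$ if $i$ is matched, and $f_i=0$ otherwise. Call $j$ \emph{large} if $\|p_j\|\geq r^{-2}$. By~\eqref{eq:white}, there are at most $r^5$ large indices. Let $\mathcal E$ be the event, depending only on $S_0$, that
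\begin{equation}\label{eq:event}
|S_0|\leq6\bar m,\qquad\Big\|\sum_{i\in S_0}f_if_i^T\Big\|\leq20\eta^2L,\qquad\sum_{\substack{i\in S_0\\ i\text{ does not load }j}}(p_j^Ty_i)^2\leq20\tau^2L\ \text{ for all large }j.
\end{equation}
The map $i\mapsto j(i)$ is injective on matched indices, so $\sum_if_if_i^T\preceq4\kappa I$. The second sum in~\eqref{eq:event} thus has terms of norm at most $\eta^2$, and an expectation of norm $O(\theta\kappa)\leq\eta^2$. The third sum has terms at most $\tau^2$, and an expectation at most $72\kappa q/d\leq\tau^2$ by~\eqref{eq:bessel}. The Chernoff bound (A1) of Appendix~\ref{app} gives $\Pb(\mathcal E^c)=O(r^{-7})$.

To bound $|S_+|$ from below, reveal the variables of the indices $1,\dots,r$ in this order. Given the past, $i$ joins $S_+$ with probability $\pi_i'=\pi_i/3$ if it is free, and $\pi_i'=0$ otherwise. Hence
\[
\Ex\exp\Big(-|S_+|+\big(1-\exp(-1)\big)\sum_i\pi_i'\Big)\leq1 .
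\]
By~\eqref{eq:conflict}, $\sum_i\pi_i'\geq(\bar m-|S_0|/10)/3\geq2\bar m/15$ on $\mathcal E$. As $\frac2{15}(1-\exp(-1))\geq\frac1{12}$, Markov's inequality gives $\Pb(\mathcal E,\,|S_+|\leq\bar m/24)\leq\exp(-\bar m/24)$. Since $\bar m/24\geq12sL$,
\begin{equation}\label{eq:size}
\Pb(\mathcal E,\ |S_+|<s)\leq r^{-12}.
\end{equation}

\emph{Step 3: interpolation.}
Assume that $\mathcal E$ holds. The matrix $\Gamma=G_S^TY_S$ has a unit diagonal. Write $g_i=\gamma_ib_i+f_i$, where $\gamma_i=O(\sqrt\kappa)$, and split $\Gamma-I$ accordingly into two matrices with zero diagonals.

The set formed by $S$ and the partners of its elements has size $O(q)\leq\mu^{-2}$. The principal submatrix of $J$ indexed by $S$ is diagonal, because $S$ contains no pair. By~\eqref{eq:rip}, the off-diagonal part of $B_S^TZ_S$ therefore has norm $O(\mu\sqrt q)$. The first of the two matrices thus has norm $O(\mu\sqrt{q\kappa})=O(\sqrt\omega)$. The second has norm $O(\eta\sqrt L)=O(\sqrt\alpha)$, by~\eqref{eq:Z} and~\eqref{eq:event}. Hence $\|\Gamma-I\|\leq1/4$. The same decomposition gives $\|G_S\|=O(\sqrt\kappa)$.

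The rows satisfy a better bound:
\begin{equation}\label{eq:row}
\|(\Gamma-I)^Te_k\|=O(\tau\sqrt L)\qquad\text{for all }k\in S.
\end{equation}
Indeed, if $k$ is unmatched, then $f_k=0$ and the row has norm $O(\sqrt\omega)$. If $k$ is matched, the off-diagonal entries of the row are the $p_{j(k)}^Ty_i$ for $i\in S\setminus\{k\}$. None of these $i$ loads the large index $j(k)$, so~\eqref{eq:event} applies.

Choose $U$, depending only on $S$, with $\|U\|\leq1$ and $\langle U,E_S\rangle=\|E_S\|_*$. Let $\rho=\tau/\sqrt\kappa$, and define
\[
X=\Gamma^{-1}(I-\rho\,G_S^TU),\qquad\widehat Y=Y_SX+\rho\,U,\qquad w=\widehat Y\sigma_S .
\]
Then $G_S^T\widehat Y=I$, that is,
\begin{equation}\label{eq:interp}
g_i^Tw=\sigma_i\qquad\text{for all }i\in S.
\end{equation}
Since $\rho\|G_S\|=O(\tau)$, we have $\|X\|\leq2$ and $\|w\|=O(r)$. From $\Gamma^{-T}e_k=e_k-\Gamma^{-T}(\Gamma-I)^Te_k$ and~\eqref{eq:row}, we also get $\|X^Te_k-e_k\|=O(\tau\sqrt L)$.

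\emph{Step 4: the inequality $p^Tw\leq1$ is valid for the polytope.}
We still assume $\mathcal E$. If $j$ is not large, then $p_j^Tw=O(1/r)\leq1$. If $j=j(k)$ for a matched $k\in S$, then $p_j^Tw=\sigma_k\leq1$ by~\eqref{eq:interp}.

Consider any other $j$. If some $k\in S$ loads $j$, set $\phi=p_j^Ty_k$; otherwise omit the terms in $\phi$ below. We have
\[
|\phi|\leq2\qquad\text{and}\qquad\phi\,\sigma_k\leq\max(\phi,-\phi/2)\leq\frac1{1+\varepsilon}.
\]
For unmatched $k$, this follows from the definition of $t_k$. For matched $k$, it follows from $|\phi|\leq1/19$, since $k$ does not touch $j$. By~\eqref{eq:event}, $\|Y_S^Tp_j-\phi e_k\|=O(\tau\sqrt L)$. Together with $\rho\|p_j\|\leq\tau$ and the bounds on $X$, this gives
\[
\widehat Y^Tp_j=\phi\,e_k+\zeta,\qquad\|\zeta\|=O(\tau\sqrt L).
\]
By Hoeffding's inequality (A2), with probability at least $1-r^{-12}$ over $\sigma$, we have $\zeta^T\sigma_S\leq O(\tau L)=O(\alpha\varepsilon)\leq\varepsilon/2$. In that case $p_j^Tw\leq\frac1{1+\varepsilon}+\frac\varepsilon2\leq1$.

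Let $\mathcal F$ be the event that $\mathcal E$ holds, that $|S_+|\geq s$, and that $p_j^Tw\leq1$ for all $j$. By~\eqref{eq:size} and a union bound over the large indices, $\Pb(\mathcal F^c)=O(r^{-7})$.

\emph{Step 5: applying the inequality to a mixture.}
On $\mathcal E$, use~\eqref{eq:dec} and~\eqref{eq:interp} to write
\[
\Theta:=\sum_{i\in S_+}(c_i^Tw-1)=\sum_{i\in S_+}\Big(\frac{x_i}{t_i}+v_i^Tw\Big).
\]
On $\mathcal F$, the average of the $c_i$ over $S_+$ belongs to the polytope, so $\Theta\leq0$. The expectation of $\mathbf 1_{\{\sigma_i=1\}}\sigma_k$ is $1/3$ for $k=i$, and zero otherwise. Hence, on $\mathcal E$,
\[
3\,\Ex[\Theta\mid S_0]=\sum_{i\in S}\frac{x_i}{t_i}+\langle E_S,\widehat Y\rangle\ \geq\ \Xi:=\sum_{i\in S}\frac{x_i}{t_i}+\rho\|E_S\|_*-2\|Y_S^TE_S\|_* .
\]
The variable $\Xi$ is defined for every $S_0$, and $|\Xi|=O(r\Delta)$. On $\mathcal E$, also $|\Theta|=O(r\Delta)$. Therefore
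\begin{equation}\label{eq:Xi}
\Ex\,\Xi\leq O(r\Delta)\,\Pb(\mathcal F^c)=O(r^{-6})\,\Delta .
\end{equation}

\emph{Step 6: a lower bound on $\Ex\,\Xi$.}
We treat the three terms of $\Xi$ in turn. Since $0.9\pi_i\leq\Pb(i\in S)\leq\pi_i$,
\begin{equation}\label{eq:term1}
\Ex\sum_{i\in S}\frac{x_i}{t_i}\geq\theta\Big(1.8\sum_{x_i>0}x_i+\sum_{x_i\leq0}x_i\Big)=\theta\Big(1.4\sum_ix_i+0.4\sum_i|x_i|\Big).
\end{equation}

For $i\in S_0$, let $\psi_i(S_0)=\lim_{u\downarrow0}v_i^T(E_{S_0}E_{S_0}^T+uI)^{-1/2}v_i\geq0$. This is the inner product of $v_i$ with the corresponding column of the polar factor of $E_{S_0}$. That factor has norm at most one, so
\[
\sum_{i\in S_0}\psi_i=\|E_{S_0}\|_*\qquad\text{and}\qquad\sum_{i\in S}\psi_i\leq\|E_S\|_* .
\]
The map $M\mapsto M^{-1/2}$ reverses the order of positive definite matrices, so $\psi_i$ decreases when $S_0$ grows. So does the indicator that $i$ is free. Harris's inequality (A3), applied conditionally on $i\in S_0$ for each $i$, gives
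\begin{equation}\label{eq:term2}
\Ex\|E_S\|_*\geq0.9\,\Ex\|E_{S_0}\|_* .
\end{equation}

By~\eqref{eq:dec}, $Y^TE$ has a zero diagonal. Let $\mathcal I$ be a uniformly random subset of $\{1,\dots,r\}$. After padding with zeros, $Y_{S_0}^TE_{S_0}=4\,\Ex_{\mathcal I}\,Y_{S_0\cap\mathcal I}^TE_{S_0\setminus\mathcal I}$. For fixed $\mathcal I$, the sets $S_0\cap\mathcal I$ and $S_0\setminus\mathcal I$ are independent, and passing to a submatrix does not increase the nuclear norm. Thus, with $S_0'$ an independent copy of $S_0$,
\begin{equation}\label{eq:term3}
\Ex\|Y_S^TE_S\|_*\leq\Ex\|Y_{S_0}^TE_{S_0}\|_*\leq4\,\Ex\|Y_{S_0'}^TE_{S_0}\|_*\leq4\sqrt{72q/d}\ \Ex\|E_{S_0}\|_* .
\end{equation}
For the last inequality, expand $E_{S_0}$ in its singular value decomposition and use $\Ex\|Y_{S_0'}^Tu\|^2\leq72q/d$ for unit vectors $u$, which is~\eqref{eq:bessel}.

By~\eqref{eq:omega}, $\sqrt{q/d}\leq\tau\rho$. By~\eqref{eq:term2} and~\eqref{eq:term3}, the last two terms of $\Xi$ therefore have a total expectation of at least
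\[
\frac\rho2\,\Ex\|E_{S_0}\|_*\geq\frac\rho2\max_i\pi_i\|v_i\|\geq\frac{\rho\,\theta}{8r}\sum_i\|v_i\| .
\]
Both $\rho$ and $\theta$ are at least $1/r$. Combining this with~\eqref{eq:Xi} and~\eqref{eq:term1}, and dividing by $\theta$, we obtain
\[
1.4\sum_ix_i+\frac{\Delta}{8r^2}\leq O(r^{-5})\,\Delta .
\]
The claim follows since $r$ is large.
\end{proof}

\subsection{From traces to determinants}

\begin{proof}[Proof of Theorem~\ref{th:geo}]
By construction, $\sum_iz_i=0$ and $\sum_ib_iz_i^T=\kappa(I+D)$, where
\[
D=\frac1\kappa\sum_{\text{pairs}}(b_i-b_{i'})(b_i-b_{i'})^T,\qquad0\preceq D\preceq2I,\qquad\kappa\tr D=P .
\]
The matrix $T(I+D)$ has positive eigenvalues. Using $u\geq1+\log u$ for $u>0$, and $\log(1+u)\geq u/2$ on $[0,2]$, we get
\[
\sum_ic_i^Tz_i=\kappa\tr\big(T(I+D)\big)\geq\kappa\big(d+\logdet T+\logdet(I+D)\big)\geq r+\kappa\logdet T+\frac P2 .
\]
The left-hand side equals $\sum_ix_i+\sum_it_i$. Propositions~\ref{prop:levels} and~\ref{prop:test} now give
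\begin{equation}\label{eq:master}
\frac\kappa2\big(\logdet\Sigma(A)-\logdet\Sigma(B)\big)\ \geq\ r^{-3}\Delta+\varepsilon n_0+\frac12\sum_{j:\,\mathcal T_j=\emptyset}\|p_j\|^2 .
\end{equation}
This proves the inequality in (i). In case of equality, all indices are matched and $\Delta=0$. By~\eqref{eq:dec}, $c_i=p_{j(i)}$, that is, $a_{j(i)}=b_i$, and the $j(i)$ are distinct. Every other $j$ has $\mathcal T_j=\emptyset$, hence $a_j=\bar a$. Summing the columns gives $K\bar a=(K-r)\bar a$, so $\bar a=0$. Conversely, $\Sigma([B,0])=\Sigma(B)$.

For (ii), let $A$ be close to $B$. Then $T$ is close to $I$, and every $i$ is matched with $j(i)=i$. By~\eqref{eq:dec},
\[
\|A-B\|_F\leq2\sum_i\|c_i-p_i\|=O(\Delta),
\]
and the claim follows from~\eqref{eq:master} and $\kappa\leq r$.
\end{proof}

\section{Identifiability of rank-deficient min-vol $\beta$-NMF}\label{sec:ident}

In this section, we apply Theorem~\ref{th:geo} to models~\eqref{eq:pen} and~\eqref{eq:exact}. Two points require care: $\delta$ is positive, and the columns of $W$ may leave the column space of the data.

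\subsection{Problem formulation}

Let $\Ws\in\R_+^{F\times r}$ have unit column sums and rank $d+1$, and let $w_0=\Ws e/r$. The centered matrix $\Ws-w_0e^T$ has rank $d$, so
\[
\Ws=w_0e^T+\Psi B,
\]
where $B$ is normalized, $\Psi\in\R^{F\times d}$ has rank $d$, and $e^T\Psi=0$. The matrix $B^TB/\kappa$ is the orthogonal projector onto the row space of the centered matrix. We say that $\Ws$ is $\mu$-incoherent if $B$ is. This property is unchanged by injective affine maps of the sources, so the nonnegative columns of $\Ws$ may themselves be highly correlated.

\begin{assumption}\label{ass}
We have $\Vs=\Ws\Hs$, where $\Ws$ is as above and $\mu$-incoherent, $\Hs\in\R_+^{r\times N}$ is $s$-scattered and has no zero column, and~\eqref{eq:cond} holds.
\end{assumption}

We call a vector \emph{sparse} if it has at most $1/(12\mu^2)$ nonzero entries. By~\eqref{eq:cond}, this includes all vectors with $s$ nonzero entries.

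Any $W\in\R^{F\times K}$ with unit column sums can be written uniquely as
\begin{equation}\label{eq:coord}
W=w_0e^T+\Psi A+R,\qquad\Psi^TR=0,
\end{equation}
and $R=0$ if and only if $\col(W)\subseteq\col(\Ws)$. Let the columns of $Q$ be an orthonormal basis of $\col(\Ws)$. For a matrix $W$ with any number $K$ of columns, define
\begin{align*}
\Phi_\delta(W)&=\logdet(WW^T+\delta I)-(F-d-1)\log\delta-\log(K+\delta F),\\
\varphi_\delta(W)&=\logdet(Q^TWW^TQ+\delta I)-\log(K+\delta F).
\end{align*}
For fixed $K$ and $\delta$, the function $\Phi_\delta$ differs from $\logdet(W^TW+\delta I)$ by a constant. Since $W^TW\succeq W^TQQ^TW$, we have $\Phi_\delta\geq\varphi_\delta$, with equality when $R=0$. The function $\varphi$ is smooth in $(W,\delta)$, including at $\delta=0$, where $Q^TW$ has full row rank. Finally, when $R=0$ we have $W=[w_0,\Psi]\left[\begin{smallmatrix}e^T\\A\end{smallmatrix}\right]$, and a Schur complement gives
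\begin{equation}\label{eq:phi0}
\varphi_0(W)-\varphi_0(\Ws)=\logdet\Sigma(A)-\logdet\Sigma(B).
\end{equation}

From now on, subscripts 1 and 2 denote the first $r$ and the last $K-r$ columns of a matrix. The term $\log(K+\delta F)$ is explained by the following fact.

\begin{proposition}\label{prop:extra}
If $W=[W_1,W_2]$ has unit column sums, then $\Phi_\delta(W)\geq\Phi_\delta(W_1)$. Equality holds if and only if every column of $W_2$ equals $(W_1e+\delta e)/(r+\delta F)$.
\end{proposition}

\begin{proof}
Let $M=W_1W_1^T+\delta I$, so that $Me=W_1e+\delta e$ and $e^TMe=r+\delta F$. If $e^Tw=1$, the Cauchy--Schwarz inequality gives $w^TM^{-1}w\geq1/(r+\delta F)$, with equality exactly for $w=Me/(r+\delta F)$. Hence
\[
\frac{\det(WW^T+\delta I)}{\det M}=\det(I+W_2^TM^{-1}W_2)\geq1+\tr(W_2^TM^{-1}W_2)\geq\frac{K+\delta F}{r+\delta F}.
\]
The first inequality is an equality when the columns of $W_2$ are equal.
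\end{proof}

\subsection{Exact and stable recovery}

We now fix $K\geq r$, and let constants depend on $\Ws$, $\Hs$ and $K$. Let $W^0=[\Ws,w_0e^T]\in\R^{F\times K}$. We write $h_n$ and $h_n^\#$ for the $n$th columns of $H$ and $\Hs$.

\begin{proposition}\label{prop:local}
Under Assumption~\ref{ass}, there are an open neighborhood $\mathcal N$ of $W^0$ and constants $c,C,\delta_1,t_1>0$ with the following property. Let $0<\delta\leq\delta_1$, let $W\in\mathcal N$ have unit column sums, and let $H\geq0$ satisfy $t:=\|WH-\Vs\|_F\leq t_1$. Then
\begin{equation}\label{eq:sharp}
\Phi_\delta(W)-\Phi_\delta(\Ws)\geq c\|W_1-\Ws\|_F-Ct,
\end{equation}
and $\|h_n-(h_n^\#;0)\|\leq C(\|W_1-\Ws\|_F+t)$ for every sparse column $h_n^\#$.
\end{proposition}

\begin{proof}
Use the coordinates~\eqref{eq:coord}, and let $\xi=\|A_1-B\|_F$. By shrinking $\mathcal N$, we can make $\xi$, $\|A_2\|$ and $\|R\|$ as small as we wish.

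Let $\mathcal X$ be the set of vectors of $\R^r$ with $s$ entries equal to $1/s$ and the others zero. Let $x$ be an element of $\mathcal X$, or a sparse column of $\Hs$ scaled to have unit sum. Fix $u\geq0$ with $x=\Hs u$, taking a multiple of $e_n$ in the second case. Then $WHu=\Ws x+O(t)$ and $e^THu=1+O(t)$. The vector $h=Hu/(e^THu)$ thus lies in the unit simplex and satisfies
\begin{equation}\label{eq:rep}
Ah=Bx+O(t),\qquad Rh=O(t).
\end{equation}

\emph{Sparse weights are stable.} Write $h=(h';h'')$ with $h'\in\R^r$. The matrix $\Lambda=ee^T/r+B^TA_2/\kappa$ has unit column sums, has entries at least $1/(2r)$, and satisfies $B\Lambda=A_2$. Hence $x'=h'+\Lambda h''$ lies in the unit simplex, and $Bx'=Bx+O(\xi+t)$. By~\eqref{eq:rip}, the restricted isometry constant of $B$ at twice the sparsity of $x$ is at most $1/\sqrt6<\sqrt2-1$. By (A4), $x'=x+O(\xi+t)$. An entry of $x'$ outside the support of $x$ is at least $e^Th''/(2r)$, so $h''=O(\xi+t)$. Therefore
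\begin{equation}\label{eq:h}
h=(x;0)+O(\xi+t).
\end{equation}
Since $\xi=O(\|W_1-\Ws\|_F)$, this proves the claim on $h_n$.

\emph{The first $r$ columns stay near the column space.} By~\eqref{eq:rep} and~\eqref{eq:h}, $R_1x=O(t+\|R\|\xi)$ for all $x\in\mathcal X$. As $\mathcal X$ spans $\R^r$,
\begin{equation}\label{eq:R}
\|R_1\|=O(t+\|R\|\xi),\qquad\text{and hence}\qquad\|W_1-\Ws\|_F=O(\xi+t).
\end{equation}

\emph{Growth of the criterion.} The origin is interior to $\conv(B\mathcal X)$, and thus to $\conv(B)$. For $\mathcal N$ small, the columns of $A_2$ therefore lie in $\conv(A_1)$. By~\eqref{eq:rep}, the support function of $\conv(A_1)$ is then at least $1-O(t)$ times that of $\conv(B\mathcal X)$. So $A_1$, multiplied by a scalar $1+O(t)$, $s$-covers $B$, and Theorem~\ref{th:geo}(ii) gives
\[
\logdet\Sigma(A_1)-\logdet\Sigma(B)\geq r^{-5}\xi-O(t).
\]
Using Proposition~\ref{prop:extra}, the smoothness of $\varphi$, \eqref{eq:phi0} and~\eqref{eq:R}, we obtain
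\begin{align*}
\Phi_\delta(W)-\Phi_\delta(\Ws)&\geq\varphi_\delta(W_1)-\varphi_\delta(\Ws)\\
&\geq\varphi_0(W_1-R_1)-\varphi_0(\Ws)-O(\delta\xi+\|R_1\|)\\
&\geq\big(r^{-5}-O(\delta+\|R\|)\big)\xi-O(t).
\end{align*}
For $\delta_1$ and $\mathcal N$ small, this and~\eqref{eq:R} prove~\eqref{eq:sharp}.
\end{proof}

\begin{theorem}\label{th:main}
Let Assumption~\ref{ass} hold and let $K\geq r$. Define
\[
W^\star=[\Ws,\ \bar we^T]\in\R_+^{F\times K},\qquad\bar w=\frac{\Ws e+\delta e}{r+\delta F},\qquad H^\star=\begin{bmatrix}\Hs\\0\end{bmatrix}.
\]
There is $\delta_0>0$, depending on $\Ws$, $\Hs$ and $K$, such that the following holds for every $\delta\in(0,\delta_0]$.
\begin{enumerate}[(i)]
\item The pair $(W^\star,H^\star)$ solves~\eqref{eq:exact} for $V=\Vs$. Up to a permutation, every optimal solution satisfies $W=W^\star$, and $h_n=(h_n^\#;0)$ for every sparse column $h_n^\#$.
\item Let $\beta\in\R$, and assume that $\Vs$ has positive entries. There are $c,C>0$, depending also on $\beta$ and $\delta$, with the following property. Let $\|V-\Vs\|_F\leq\nu$ and $\lambda+\nu^2/\lambda\leq c$. Let $(W,H)$ be feasible for~\eqref{eq:pen}, with an objective value at most that of $(W^\star,H^\star)$; for instance, a global minimizer. Then, up to a permutation, and for every sparse column $h_n^\#$,
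\[
\|W_1-\Ws\|_F\leq C\Big(\lambda+\frac{\nu^2}\lambda\Big),\qquad\|h_n-(h_n^\#;0)\|\leq C\Big(\lambda+\frac{\nu^2}\lambda\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Proposition~\ref{prop:extra}, $\Phi_\delta(W^\star)=\Phi_\delta(\Ws)$. We claim that, for small $\delta$, every feasible $W$ with $\Phi_\delta(W)\leq\Phi_\delta(\Ws)$ belongs to $\mathcal N$ after a permutation.

Suppose not. The feasible set of~\eqref{eq:exact} is compact, because $H$ has the same column sums as $\Vs$. So there are $\delta^{(\ell)}\to0$ and counterexamples $W^{(\ell)}$ converging to a feasible $W$, no permutation of which lies in $\mathcal N$. As $\Hs$ has rank $r$, $\col(W)\supseteq\col(\Vs)=\col(\Ws)$. In terms of the singular values $\varsigma_k$ of its argument,
\[
\Phi_\delta=\sum_{k\leq d+1}\log(\varsigma_k^2+\delta)+\sum_{k>d+1}\log(1+\varsigma_k^2/\delta)-\log(K+\delta F).
\]
Along the sequence, this quantity is bounded above and the first sum has a finite limit. Hence $W$ has rank $d+1$, so $R=0$ in~\eqref{eq:coord}. Passing to the limit in $\varphi_\delta\leq\Phi_\delta$ gives $\varphi_0(W)\leq\varphi_0(\Ws)$. Since $W$ is feasible and $\Hs$ is $s$-scattered, $A$ $s$-covers $B$. By~\eqref{eq:phi0} and Theorem~\ref{th:geo}(i), $W$ is a permutation of $W^0$. This contradiction proves the claim.

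Proposition~\ref{prop:local} with $t=0$ now gives $W_1=\Ws$ and the statement on $H$, and Proposition~\ref{prop:extra} determines $W_2$. We also take $\delta_0$ small enough that $W^\star\in\mathcal N$.

(ii) Let $t=\|WH-\Vs\|_F$, and note that $2\nu\leq\lambda+\nu^2/\lambda$. By assumption,
\begin{equation}\label{eq:compare}
D_\beta(V|WH)+\lambda\big(\Phi_\delta(W)-\Phi_\delta(\Ws)\big)\leq D_\beta(V|\Vs)=O(\nu^2).
\end{equation}
Since $\Phi_\delta$ is bounded below, $D_\beta(V|WH)=O(\nu^2+\lambda)$. Since $D_\beta\geq0$, $\Phi_\delta(W)\leq\Phi_\delta(\Ws)+O(\nu^2/\lambda)$. The function $d_\beta(x|\cdot)$ decreases on $(0,x)$, increases on $(x,\infty)$, and has a positive second derivative at $x$. Hence $t\to0$ as $\lambda+\nu^2/\lambda\to0$, and $\|V-WH\|_F^2=O(D_\beta(V|WH))$.

In this limit, $(W,H)$ stays bounded and all its limit points are optimal for~\eqref{eq:exact}. By (i), for $c$ small, $W\in\mathcal N$ after a permutation. Inserting~\eqref{eq:sharp} into~\eqref{eq:compare} gives
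\[
t^2+\lambda\|W_1-\Ws\|_F=O(\nu^2+\lambda t).
\]
Thus $t=O(\nu+\lambda)$ and $\|W_1-\Ws\|_F=O(\lambda+\nu^2/\lambda)$. The bound on $h_n$ follows from Proposition~\ref{prop:local}.
\end{proof}

\paragraph{Discussion}
A small positive $\delta$ causes no bias in the recovered sources, because the growth in~\eqref{eq:sharp} is of first order. Some restriction on the recovered columns of $\Hs$ is unavoidable: when $r>d+1$, a point in the relative interior of $\cone(\Ws)$ has infinitely many nonnegative representations.

\section{Showcase: random sources}\label{sec:random}

In this section, we show that random sources are incoherent, with $\mu$ within a logarithmic factor of $d^{-1/2}$. Let $\Omega\in\R^{d\times r}$ have i.i.d.\ sub-Gaussian entries with mean zero and variance one. We consider any nonnegative matrix with unit column sums of the form
\begin{equation}\label{eq:model}
\Ws=we^T+\Psi'\Omega,\qquad\rank(\Psi')=d .
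\end{equation}
For example, take random signs for $\Omega$ and $F=d+1$. Let the first $d$ rows of $\Ws$ be $(ee^T+\Omega)/(2d)$, and let the last row complete the column sums to one. In this section, constants depend only on the distribution of the entries of $\Omega$.

\begin{proposition}\label{prop:random}
There is $C>0$ such that, if $Cd\leq r\leq d^2$, then with probability at least $1-1/r$ every matrix of the form~\eqref{eq:model} has rank $d+1$ and is $\mu$-incoherent with $\mu=C\sqrt{(\log r)/d}$.
\end{proposition}

\begin{proof}
Let $\widetilde\Omega$ be $\Omega$ with the row $e^T$ appended. Its columns are independent, isotropic and sub-Gaussian. By (A5) and a union bound, with probability $1-O(\exp(-d))$, we have $\widetilde\Omega\widetilde\Omega^T\succeq\frac{3r}4I$, and $\|\widetilde\Omega_{\mathcal I}\|^2=O(d)$ for all sets $\mathcal I$ of size $k\leq d/\log r$. In that case $\Ws$ has rank $d+1$, and
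\[
M_{\mathcal I}:=\widetilde\Omega\widetilde\Omega^T-\widetilde\Omega_{\mathcal I}\widetilde\Omega_{\mathcal I}^T\succeq\tfrac r2I .
\]

Fix $\mathcal I$, and condition on columns outside $\mathcal I$ for which this last bound holds. The leading $d\times d$ block $D$ of $M_{\mathcal I}^{-1}$ has norm at most $2/r$. For a unit vector $x$, the entries of $\Omega_{\mathcal I}x$ are independent, centered and sub-Gaussian, with variance one. Apply the Hanson--Wright inequality (A5) with $u=6k\log r$. Take a union bound over a $1/4$-net of the unit sphere of $\R^k$ with at most $9^k$ points, and over all $\mathcal I$. Outside an event of probability $1/(2r)$, we obtain
\[
\|\Omega_{\mathcal I}^TD\,\Omega_{\mathcal I}-(\tr D)I\|=O\big(\sqrt{dk\log r}/r\big).
\]
The same bound holds for $X=\widetilde\Omega_{\mathcal I}^TM_{\mathcal I}^{-1}\widetilde\Omega_{\mathcal I}$, since the appended row contributes $O(\sqrt{dk}/r)$.

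The orthogonal projector onto the row space of $\widetilde\Omega$ is $B^TB/\kappa+ee^T/r$. By the Woodbury identity, its principal submatrix indexed by $\mathcal I$ is $I-(I+X)^{-1}$. This expression is $1$-Lipschitz in $X\succeq0$. Hence, for some scalar $\gamma_{\mathcal I}$,
\[
\|B_{\mathcal I}^TB_{\mathcal I}-\gamma_{\mathcal I}I\|=O\big(\sqrt{k(\log r)/d}+k/d\big)=O\big(\sqrt{k(\log r)/d}\big).
\]
For $k=2$, this shows that the numbers $\|b_i\|^2$ differ from each other by $O(\sqrt{(\log r)/d})$. Their average is one, so $\gamma_{\mathcal I}$ can be replaced by $1$. For $C$ large, $\mu^{-2}\leq d/\log r$, and~\eqref{eq:rip} follows.
\end{proof}

Substituting this value of $\mu$ into~\eqref{eq:cond} gives the announced range.

\begin{corollary}\label{cor}
There are $c,C>0$ such that, if $r\geq Cd$ and $rs\log^{10}r\leq cd^2$, then with probability at least $1-1/r$ the conclusions of Theorem~\ref{th:main} hold for every $\Ws$ of the form~\eqref{eq:model}, every $s$-scattered $\Hs$ without zero columns, and every $K\geq r$.
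\end{corollary}

For example, let each column of $\Hs$ independently mix a uniformly chosen pair of sources, with a uniformly distributed weight. If $N\geq3r^2\log r$, then with probability at least $1-1/r$ every pair is observed on both sides of its midpoint, so $\Hs$ is $2$-scattered. With $F=d+1$ features, min-vol NMF then identifies of the order of $F^2/\log^{10}F$ sources and all their activations, although no source is ever observed alone.

\section{Limits on the number of identifiable sources}\label{sec:limit}

We now show that the quadratic range cannot be improved by more than logarithmic factors. The idea is to replace many short columns with the $2d$ vertices of a cross-polytope. The same polytope gives the upper bound on the vertex index of the Euclidean ball in~\cite{BL07}.

\begin{theorem}\label{th:limit}
Let $\Ws\in\R_+^{F\times r}$ have unit column sums and rank $d+1$, and let $K\geq r$. Assume one of the following:
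\begin{enumerate}[(a)]
\item $\Ws$ is $\mu$-incoherent, $s\leq\mu^{-2}$, $rs>4d^2$, and the columns of $\Hs$ are the binary vectors with $s$ ones.
\item The columns of $\Ws$ are distinct vertices of their convex hull, $r>2d+2d^2\log(4dr^2)$, and $\Hs\geq0$ is arbitrary.
\end{enumerate}
Consider~\eqref{eq:exact} for $V=\Ws\Hs$, without the constraint $W\geq0$. For all sufficiently small $\delta$, no optimal $W$ contains all the columns of $\Ws$. The same holds with the constraint $W\geq0$ if $\Ws$ is replaced by $(1-\gamma)ee^T/F+\gamma\Ws$ with $\gamma>0$ sufficiently small, which preserves (a) and (b).
\end{theorem}

\begin{proof}
We first construct $A\in\R^{d\times K}$ with $0<\det\Sigma(A)<\det\Sigma(B)$, such that $\conv(A)$ contains $Bh/(e^Th)$ for every nonzero column $h$ of $\Hs$. We use that the convex hull of the points $\pm\sqrt d\,\varrho\,e_k$, $1\leq k\leq d$, contains the ball of radius $\varrho$.

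In case (a), \eqref{eq:rip} shows that the $s$-wise averages of the $b_i$ have norm at most $\varrho=\sqrt{2/s}$. Since $s\leq d$, we have $K\geq r>4d$. Let $A$ consist of the $2d$ points above and of zero columns. Then $\Sigma(A)=(4d/s)I\prec\kappa I$.

In case (b), sort the $b_i$ by decreasing norm, and let $\vartheta_k=\sum_{i\geq k}\|b_i\|^2$. As $b_r$ is a vertex, there is a unit vector $u$ with $u^Tb_i\leq u^Tb_r\leq\|b_r\|$ for all $i$. The numbers $u^Tb_i$ sum to zero and their squares sum to $\kappa$, so
\[
\sqrt\kappa\leq\sum_i|u^Tb_i|\leq2r\|b_r\| .
\]
If $\vartheta_k\leq2d^2\|b_k\|^2$ for all $k\leq r-2d+1$, then $\vartheta_{k+1}\leq(1-\frac1{2d^2})\vartheta_k$ for these $k$, and
\[
\frac\kappa{4r^2}\leq\|b_r\|^2\leq\vartheta_{r-2d+2}\leq\kappa d\exp\Big(-\frac{r-2d+1}{2d^2}\Big)<\frac\kappa{4r^2},
\]
which is impossible. So $\vartheta_k>2d^2\|b_k\|^2$ for some $k\leq r-2d+1$. Let $A$ consist of $b_1,\dots,b_{k-1}$, of the $2d$ points above with $\varrho=\|b_k\|$, and of zero columns. Then $\conv(A)\supseteq\conv(B)$ and $\tr\Sigma(A)\leq\|A\|_F^2<\kappa d$. By the arithmetic--geometric mean inequality, $\det\Sigma(A)<\kappa^d$.

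In both cases, $W=w_0e^T+\Psi A$ has unit column sums, and $V=WH$ for some $H\geq0$. By~\eqref{eq:phi0} and continuity, $\Phi_\delta(W)<\Phi_\delta(\Ws)$ for small $\delta$. By Proposition~\ref{prop:extra}, every matrix with unit column sums that contains the columns of $\Ws$ has a value of at least $\Phi_\delta(\Ws)$, so it is not optimal.

Replacing $\Ws$ by $(1-\gamma)ee^T/F+\gamma\Ws$ leaves $B$ unchanged. The competitor becomes $(1-\gamma)ee^T/F+\gamma W$, which is nonnegative for small $\gamma$.
\end{proof}

The family~\eqref{eq:model} is closed under this reduction of contrast. Hence the condition $rs\log^{10}r\leq cd^2$ in Corollary~\ref{cor} cannot be relaxed to $rs\leq5d^2$.

\section{Conclusion}

In this paper, we have shown that linear independence of the sources is not needed for min-vol NMF. For incoherent sources and $s$-scattered activations satisfying~\eqref{eq:cond}, and for small $\delta$, the usual log-determinant criterion recovers the sources exactly from any factorization rank $K\geq r$. For positive data, it does so stably under any $\beta$-divergence. For random sources, the guarantee holds for $rs$ up to $d^2$ divided by a logarithmic factor, and it fails in general beyond $4d^2$.

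Several questions remain open. One is whether the logarithmic factor can be removed, and whether explicit conditions can be given for small $d$, together with an explicit value of $\delta_0$. Another concerns sources with high contrast. There, the competitors of Section~\ref{sec:limit} may violate $W\geq0$, so nonnegativity might allow more sources to be identified. Finally, we do not know when the multiplicative updates of~\cite{LGI21} reach the global minimizers studied here.

\appendix
\section{Standard results used in the proofs}\label{app}

\begin{enumerate}[({A}1)]
\item \emph{Chernoff bound}~\cite{Tr12}. Let $X_i$ be independent positive semidefinite matrices of order $n\geq1$, with $\|X_i\|\leq a$ and $\|\sum_i\Ex X_i\|\leq b$. Then $\Pb(\|\sum_iX_i\|\geq u)\leq n\,2^{-u/a}$ for $u\geq6b$.

\item \emph{Hoeffding's inequality.} If $\sigma$ has independent centered entries in $[-1,1]$, then $\Pb(\zeta^T\sigma>u\|\zeta\|)\leq\exp(-u^2/2)$ for every fixed $\zeta$ and $u\geq0$.

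\item \emph{Harris's inequality}~\cite{Ha60}. Two decreasing functions $f$ and $g$ of independent binary variables satisfy $\Ex[fg]\geq\Ex f\,\Ex g$.

\item \emph{Sparse recovery.} Assume that $\|B_{\mathcal I}^TB_{\mathcal I}-I\|<\sqrt2-1$ whenever $|\mathcal I|\leq2k$, and let $x$ have at most $k$ nonzero entries. Then $x$ is the unique minimizer of $\|x'\|_1$ subject to $Bx'=Bx$~\cite{Ca08}. In particular, if $x$ lies in the unit simplex, it is the only point of that simplex with image $Bx$. Hoffman's error bound~\cite{Ho52} then gives a constant $C$ such that $\|x'-x\|\leq C\|Bx'-Bx\|$ for all $x'$ in the unit simplex.

\item \emph{Sub-Gaussian concentration.} Each of the following holds with probability at least $1-2\exp(-u)$, with $C$ depending only on the sub-Gaussian norms. If $M\in\R^{m\times n}$ has independent isotropic sub-Gaussian rows, then $|\|Mx\|-\sqrt m|\leq C(\sqrt n+\sqrt u)$ for all unit vectors $x$~\cite[Theorem~5.39]{Ve12}. If $g$ has independent centered sub-Gaussian entries with variance one and $D$ is fixed, then $|g^TDg-\tr D|\leq C(\|D\|_F\sqrt u+\|D\|u)$; this is the Hanson--Wright inequality~\cite{RV13}.
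\end{enumerate}

\end{document}
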